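# A Computational–Statistical Gap for Differentially Private Non-Convex Training Under the Hidden State Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Private non-convex training spends privacy at every iteration, and publishing only the final model is the main proposal for avoiding this cost. We determine how much that can save for efficient algorithms. Consider $n$ records and a smooth Lipschitz loss in dimension $d\ge n^{\gamma}$, for any constant $\gamma>0$. Assuming subexponentially secure indistinguishability obfuscation and decisional Diffie–Hellman, no polynomial-time $(\epsilon,1/n)$-differentially private algorithm reaches gradient norm $n^{-\gamma}(\sqrt d/(n\epsilon))^{2/3}$ on all such losses. The algorithm may read the code of the loss and every record, and it reveals only its output. A known method whose guarantee covers all of its iterates matches this bound up to the factor $n^{\gamma}$ and logarithms. With exponential time, a polynomially better rate is attainable whenever $d$ is polynomially smaller than $n\epsilon$. Private non-convex optimization therefore has a computational–statistical gap.

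## 1. Introduction

Neural networks can reveal their training records, and differential privacy (DP) is the standard way to limit this. For non-convex losses, the usual measure of utility is the gradient norm of the empirical risk at the published model. Two approaches dominate.

**Composition (e.g. DP-SGD).** Every gradient estimate is made private, and the costs are added up. The best known rate of this kind is $\tilde O(\rho)$, where
$$\rho=\left(\frac{\sqrt d}{n\epsilon}\right)^{2/3}$$
(Arora et al., 2023; Tran and Cutkosky, 2022). Convex losses admit the smaller rate $\tilde\Theta(\sqrt d/(n\epsilon))$, which is the cost of releasing one gradient.

**Hidden state (e.g. last-iterate accounting).** Under the hidden state assumption (HSA), the adversary sees only the final model. For smooth convex losses, the privacy loss can then stop growing with training time. Chen, Luo, Wang and Liu (2024) seek the same benefit for deep networks by redesigning the algorithm around unpublished auxiliary models. A better rate is possible in principle: Lowy, Ullman and Wright (2024) reach $\tilde O(d^{2/3}/(n\epsilon))$ when a minimizer lies in a ball of constant radius. Their algorithm takes exponential time.

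This leaves open whether any efficient algorithm, however it uses its hidden state, can improve on $\rho$. We show under cryptographic assumptions that none improves on it by a polynomial factor (Theorem 9).

Our contributions are the following. **(1) The optimal efficient rate:** the exponent $2/3$ is optimal among all polynomial-time algorithms, in every dimension $d\ge n^\gamma$, with no restriction to oracle access. **(2) A computational–statistical gap:** for $d\ll n\epsilon$, efficient algorithms lose a factor of about $(n\epsilon/d)^{1/3}$ or more. For $\epsilon=1$ and small $d$, the rates are roughly $n^{-2/3}$ and $n^{-1}$, although the task is easy without privacy. **(3) A construction:** we build a smooth loss whose efficiently findable stationary points all contain short certificates of a long fingerprinting computation.

## 2. Related Work

**Hidden State Accounting.** Amplification by iteration is due to Feldman et al. (2018). Chourasia et al. (2021), Ye and Shokri (2022) and Altschuler and Talwar (2022) prove convergent privacy loss under convexity. Annamalai (2024) builds a non-convex loss on which DP-SGD stores a likelihood ratio in its last iterate. We also store a test statistic in the model. His loss is tailored to DP-SGD, whereas ours must force every efficient algorithm to store the statistic.

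**Private Stationary Points.** Arora et al. (2023) prove the lower bound $\Omega(\sqrt d/(n\epsilon))$ using convex losses. We know of no stronger published bound for general polynomial-time algorithms. For $d\ll n\epsilon$, the result of Lowy et al. rules out an information-theoretic proof of our theorem.

**Fingerprinting and Cryptography.** Our statistical argument follows Tardos (2003), Bun, Ullman and Vadhan (2014) and Dwork et al. (2015). Cryptographic hardness is known for private query release (Dwork et al., 2009; Ullman, 2013; Kowalczyk et al., 2016) and private learning (Bun and Zhandry, 2016). Our certificates use punctured programs (Sahai and Waters, 2014), in the spirit of incrementally verifiable computation from obfuscation (Datta et al., 2025). Their analysis resembles the no-signaling arguments of Kalai, Raz and Rothblum (2014).

**Hard Fixed Points.** We use PPAD-hardness to make unwanted stationary points impossible to find efficiently. Lemma 3 adapts an idea from the min-max lower bounds of Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026): many copies of a gadget, each guessing an unknown coefficient. We prove the version we need.

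## 3. Methodology

### 3.1 Preliminary

**Privacy Definitions.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all events $E$ and all datasets differing in one record.

**Notation and Threat Model.** Let $F(\theta)=\frac1n\sum_{z\in\mathcal D}f(\theta,z)$ for $\theta\in\mathbb R^d$. The loss $f$ is *admissible with radius $D$* if:

- every $f(\cdot,z)$ is 1-Lipschitz and has a 1-Lipschitz gradient;
- for every dataset, $F$ has a minimizer of norm at most $D$, and $F(0)-\min F\le1$.

A *trainer* receives $\mathcal D$ and a program that evaluates $f$ and $\nabla f$ to any requested precision in polynomial time. It publishes one rational vector $\theta$. It is *$\alpha$-accurate* on $f$ if, for every dataset, $\|\nabla F(\theta)\|\le\alpha$ with probability at least $2/3$. Privacy is required only of $\theta$, with $f$ fixed.

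Let $S_{a,b}$ be the $C^2$ step that is 0 below $a$, is 1 above $b$, and is a rescaling of $6x^5-15x^4+10x^3$ in between. Its slope is below $2/(b-a)$. Put
$$\operatorname{box}(u)=\prod_l\bigl(1-S_{5,10}(|u_l|)\bigr).$$

**Assumption 1.** For some $c>0$, there are a perfectly correct indistinguishability obfuscator (iO) for circuits and a family of prime-order decisional Diffie–Hellman (DDH) groups, against which circuits of size $2^{\lambda^c}$ have advantage at most $2^{-\lambda^c}$ at security parameter $\lambda$.

An iO makes functionally equivalent circuits of equal size indistinguishable; see Jain, Lin and Sahai (2021) for a construction. We will take $\lambda$ to be a small constant power of $n$. "Efficient" then means size polynomial in $n$, and "negligible" means $n^{-\omega(1)}$.

**Lemma 2 (Two Hard Search Problems).** Under Assumption 1, one can efficiently sample the following, with $m,\kappa\le\operatorname{poly}(\lambda)$ and $\kappa$ odd.

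1. A $C^2$ map $\Phi:\mathbb R^m\to[0,1]^m$, supported in $[-10,10]^m$, with first and second derivatives bounded by $\operatorname{poly}(m)$. A *solution* is a point with $\|\xi-\Phi(\xi)\|_\infty\le0.1$.
2. A circuit $\chi:\{0,\dots,2^\kappa\}^2\to\{0,1\}^2$ with $\chi_i(p)=0$ when $p_i=0$ and $\chi_i(p)=1$ when $p_i=2^\kappa$. A *solution* is a subset of a unit square on which neither $\chi_1$ nor $\chi_2$ is constant.

Every efficient algorithm finds a solution of either problem with only negligible probability.

The proof is in Appendix B.1.

### 3.2 The Tracing Machine

The machine has $B$ blocks of $T$ rounds. Index the rounds by $j=(b,r)$ and put $M=BT$. Each round has a plaintext triple $\mathbf m_j\in\{-1,0,1\}^3$, whose coordinates we call *tracks*. The machine is built as follows.

1. Sample three independent ElGamal keys. Let $C_j$ encrypt $\mathbf m_j$ in the exponent, one track per key. Multiplying ciphertexts adds plaintexts.
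2. Sample two random *tickets* $\pi_{j,0},\pi_{j,1}$ for each round.
3. Sample puncturable pseudorandom function keys $K_{b,r}$ for $0\le r\le T$. A *token at $(b,r)$* is a pair $(C,\mathrm{PRF}_{K_{b,r}}(C))$, where $C$ is a ciphertext triple.
4. Obfuscate a program that recognizes tokens and tickets and computes $\mathrm{Step}$. Given a token at $(b,r-1)$ with ciphertext $C$ and the ticket $\pi_{b,r,\beta}$, $\mathrm{Step}$ returns the token at $(b,r)$ with ciphertext $C\cdot C_{b,r}^{\beta}$. It rejects other inputs.

The obfuscated program is public, as is the token at each $(b,0)$ with the identity ciphertext. Tickets, tags and the obfuscator use a larger security parameter $\lambda'=\operatorname{poly}(\lambda)$. Tokens thus have length $\operatorname{poly}(\lambda)$, which can be far below $T$.

A record is either blank or contains a bit and a string for every $j$. In a *genuine* record, each string is the ticket of its bit. A *hard dataset* has $k$ genuine records and $n-k$ blanks.

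### 3.3 The Hard Loss

**Top-Level Design.** Descending the loss will run the machine, with the records supplying tickets through their gradients. Two kinds of unwanted stationary point stand in the way. A choice between two tickets creates a tie, and the region containing no token must drain somewhere. We use $\chi$ to hide the first kind and $\Phi$ to hide the second.

**Stage 1: Smooth Transitions.** Fix a block $b$ and a round $r$. A *cell of depth $i\le\kappa$* is a triple $(p,X_0,X_1)$ with $p\in\{0,\dots,2^i\}$. The entry $X_0$ is omitted exactly when $p=2^i$, and $X_1$ exactly when $p=0$. In a token cell, the entries are tokens at $(b,r-1)$. In a ticket cell, $X_\beta=\pi_{b,r,\beta}$.

Two cells are *compatible* if their positions differ by one and their common entries agree. For equal or compatible cells, $c\oplus c'$ is the cell of depth $i+1$ with position $p+p'$ and the union of their entries.

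Each cell has a unique encoding in $\{\pm1\}^s$, where $s=\operatorname{poly}(\lambda)$ and $s\ge\max\{\lambda,m,\kappa\}$. Below, $\operatorname{poly}(s)$ denotes polynomials independent of $n$, $T$ and $\gamma$.

A *register* has two *slots* in $\mathbb R^s$, for cells of even and odd position. A *bank* is a token register together with a ticket register. For a slot containing $w$ and $\iota\in\{1,2,3\}$, define
$$a_\iota=\mathbf 1[\operatorname{sign}(w)\text{ is a cell of the required kind}]\prod_l S_{0.2\iota,\,0.2\iota+0.1}(|w_l|).$$
With superscripts naming the two slots, the *validity* of a register is
$$\bigl(1-(1-a_3^0)(1-a_3^1)\bigr)\bigl(1-\mathbf 1[\text{the cells are incompatible}]\,a_1^0a_1^1\bigr).$$
For a bank $u$, let $g_{r,i}(u)$ be $\operatorname{box}(u)$ times the validities of both registers at depth $i$. For $r\le T+1$, let $g_r^\circ(u)$ be $\operatorname{box}(u)$ times the validity of the token register alone at depth 0.

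Call $a_2$ the *amplitude* of a slot, and call the slot *active* if $a_2>0$. We now define maps $\Psi_{r,i}$ from banks to banks. Terms involving undefined cells are zero.

For $i<\kappa$, the map acts on each register separately. If the register has cells $c_0,c_1$ with amplitudes $x_0,x_1$, and $S=S_{0,1/2}$, the new slots are
$$\text{even: } S(x_0-x_1)\,(c_0\oplus c_0)+S(x_1-x_0)\,(c_1\oplus c_1),\qquad \text{odd: } S(x_0x_1)\,(c_0\oplus c_1).$$

For $i=\kappa$, start from the zero bank. Consider each pair of an active token cell $(p,X_0,X_1)$ and an active ticket cell $(p',X'_0,X'_1)$, and let $(e,\beta)=\chi(p,p')$. The boundary condition on $\chi$ ensures that $X_e$ and $X'_\beta$ are present. Form the depth-0 cell of position $(e+\beta)\bmod2$ holding $\mathrm{Step}(X_e,X'_\beta)$. Add it to its token slot, weighted by the product of the two amplitudes.

A bank is *singular* if these pairs $(p,p')$ form a solution for $\chi$.

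**Stage 2: A Moving Well.** Take two banks $u,v$ and a clock $t$. Let $u_0$ hold the initial token as a cell in its even token slot, with zeros elsewhere, and write $x=(u-u_0,v)$.

We define a function $V(t,x)\in[0,1]$ in phases of unit length. In each phase, $\sigma$ is $S_{0,1}$ of the time elapsed in it, and *fading* from $V_0$ to $V_1$ means $V=(1-\sigma)V_0+\sigma V_1$. Round $r$ has these phases:

1. *Ticket.* Fade from $g_r^\circ(u)\operatorname{box}(v)$ to $g_{r,0}(u)\operatorname{box}(v)$.
2. For $i=0,\dots,\kappa$:
   - *Write.* Set $V=g_{r,i}(u)\operatorname{box}\!\left(\dfrac{v-\sigma\Psi_{r,i}(u)}{1-0.99\sigma}\right)$.
   - *Release.* Fade from the end of the write phase to $g'(v)\operatorname{box}(u)$. Here $g'=g_{r,i+1}$ if $i<\kappa$, and $g'=g^\circ_{r+1}$ otherwise. Then exchange the names $u$ and $v$.

Since $\kappa$ is odd, every round starts in the same bank. The rounds fill $[0,N]$, where $N=T(2\kappa+3)$.

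On $[-3,-1]$, set $V=S_{-3,-1}(t)\operatorname{box}(100x)$. On $[-1,0]$, fade to $g_1^\circ(u)\operatorname{box}(v)$. On $[N,N+1]$, fade to zero. Extend $V$ with period $L=N+4$.

A non-blank record $z$ contributes the periodic term
$$h_z(t,x)=-\sum_{r=1}^T\operatorname{gate}_r(t)\sum_l c_{r,l}\,w_{r,l}\bigl(1-S_{10,20}(|w_{r,l}|)\bigr).$$
Here $c_r$ is the depth-0 cell formed from its bit and string in round $r$, and $w_r$ is the corresponding ticket slot of $u$. The smooth gate is 1 during the ticket phase of round $r$ and 0 at distance at least $1/2$ from it. Blank records have $h_z=0$.

All these functions are $C^2$, because each discrete quantity is multiplied by a factor vanishing near the places where it can change. Fix $P=\operatorname{poly}(s)$, at least $100s$, bounding $V$, $h_z$ and their first two derivatives.

**Stage 3: Closing the Clock.** Set
$$k=\lceil n/L\rceil,\qquad \eta=\frac1{100L},\qquad \omega=\frac1{4P^2},\qquad \nu=\frac{\eta\omega}8 .$$
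Let $U$ be the $L$-periodic function with $U(-3)=0$ and $U'=-\eta+\eta L\,S'_{-2.25,-1.75}$ on $[-3,N+1]$. It slopes forward except on the short interval $I=[-2.25,-1.75]$, where the well opens. Put
$$G_z(t,x)=U(t)-V(t,x)+\eta\omega\,\frac nk\,h_z(t,x).$$

Choose piecewise polynomial $C^2$ functions $\psi,\zeta$, with first two derivatives bounded by absolute constants, such that:

- $\psi(a)=a^2/2$ on $[0,1]$, and $\psi'\in[1,2]$ afterwards;
- $\zeta(a)=-a^2/2$ on $[0,1]$, $\zeta'\in[-2,-1]$ on $[1,L]$, and $\zeta'=1$ beyond $L+1$.

Read the clock from a point $y\in\mathbb R^2$ as $t(y)=L\arg(y)/(2\pi)$. One *copy* is the function
$$\varphi_z(y,x)=\frac{20}L\zeta(\|y\|)+S_{L/4,L/2}(\|y\|)\,G_z(t(y),x)+\nu\psi(\|x\|).$$
Call the copy *central* if $\|y\|,\|x\|\le1$. In that region it equals $\frac\nu2(\|x\|^2-\|\tilde y\|^2)$, where $\tilde y=\sqrt{20/(L\nu)}\,y$. The scale factor lies between 1 and $\operatorname{poly}(s)$.

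**Stage 4: Hiding the Last Saddle.** The origin is a stationary point that ignores the data. In a sum of many copies it has many descending directions, and such a saddle can be hidden.

**Lemma 3 (Hidden Saddle).** From $\Phi$ one can construct $m'=\operatorname{poly}(m)$ and a $C^2$ function $\Upsilon$ on $\mathbb R^{m'}\times\mathbb R^{m'}$, bounded with its first two derivatives by $\operatorname{poly}(m)$, with the following property. There is a threshold $1/\operatorname{poly}(m)$ such that any point where
$$\tfrac12\bigl(\|w_+\|^2-\|w_-\|^2\bigr)+\Upsilon(w_+,w_-)$$
has gradient norm below it efficiently yields a solution for $\Phi$.

The proof is in Appendix B.2.

Block $b$ consists of $m'$ copies, with separate variables and the same machine. Let $\tilde x$ collect all their coordinates $(x,\tilde y)$. Let $w_+$ contain one coordinate of $x$ from each copy, and $w_-$ one coordinate of $\tilde y$. Define
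$$\Lambda_{b,z}=\sum_{\text{copies}}\varphi_z+\nu\mu^2\bigl(1-S_{1/16,1/4}(\|\tilde x\|^2)\bigr)\,\Upsilon(w_+/\mu,\,w_-/\mu).$$
Choose $\mu=1/\operatorname{poly}(m)$ so that the last term has $\tilde x$-gradient of norm at most $\nu/8$.

A block has dimension $d_0=m'(8s+2)$. Take $B=\lfloor d/d_0\rfloor$ disjoint groups $\theta_b$ of coordinates, and set
$$f(\theta,z)=\frac1R\left[\frac1B\sum_{b=1}^B\Lambda_{b,z}(\sqrt B\,\theta_b)-R_0W(\theta)\right].\tag{1}$$
Here $R_0,R=\operatorname{poly}(s)$, and
$$W(\theta)=\operatorname{box}\bigl(100(\xi-\Phi(\xi))\bigr)\bigl(1-S_{m,2m}(\|\theta\|^2)\bigr),$$
where $\xi$ denotes the first $m$ coordinates of $\theta$. The only role of $W$ is to place a global minimizer near the origin.

## 4. Stationarity Analysis

### 4.1 Proof Roadmap

Section 4.2 shows that transitions preserve validity, which gives a descent direction throughout the computation. Section 4.3 removes the central saddle and treats the full loss.

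Call a copy *finished* if a token slot of its first bank has the sign pattern of a depth-0 cell holding a token at $(b,T)$. A block is finished if one of its copies is. This can be tested efficiently from the public program.

### 4.2 Descent Lemmas

**Lemma 4 (Validity Is Preserved).** Suppose $g_{r,i}(u)>0$, and that $u$ is not singular if $i=\kappa$. Then $g'(v)=1$ whenever $\|v-\Psi_{r,i}(u)\|_\infty\le0.1$.

**Lemma 5 (Stationary Points of One Copy).** Let $\varphi$ be the average of $\varphi_z$ over a hard dataset. If $\|\nabla\varphi\|<\nu/160$, then the copy is central, is finished, or has a singular bank.

The proofs are in Appendices B.3 and B.4.

### 4.3 Stationary Points of the Full Loss

**Proposition 6.** For suitable $R_0,R=\operatorname{poly}(s)$, the loss (1) is admissible with radius $\sqrt{2m}$. There is also $\alpha_0=1/(L\operatorname{poly}(s))$ with the following property. On a hard dataset, every $\theta$ with $\|\nabla F(\theta)\|\le\alpha_0$ either efficiently yields a solution in Lemma 2 or has at least $0.99B$ finished blocks.

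The proof is in Appendix B.5.

## 5. Privacy Loss Analysis

### 5.1 Preliminary

Fix an efficient trainer. For $c^1,c^2,c^3\in\{-1,0,1\}^M$, let $\mathsf E(c^1,c^2,c^3)$ be the following experiment. Put these vectors on the three tracks, build the loss, and run the trainer on genuine and blank records. The vectors and the records' bits may be correlated, but are sampled independently of all keys and of $\Phi,\chi$.

Take the first final token in each finished block and decrypt it. Replace any track value outside $[-T,T]$ by zero. Let $(Z_1,Z_2,Z_3)\in[-M,M]^3$ be the sum over finished blocks. We write $\approx$ for equality up to a negligible error.

### 5.2 Privacy Accounting

**Lemma 7 (Soundness).** Suppose an efficient algorithm receives the public machine and the tickets $\pi_{j,\beta}$ for $\beta\in A_j$, where the sets $A_j\subseteq\{0,1\}$ are fixed. Except with negligible probability, every token at $(b,T)$ that it outputs decrypts to $\sum_r\beta_r\mathbf m_{b,r}$ for some $\beta_r\in A_{b,r}$.

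A token is too short to determine all the choices $\beta_r$. The next lemma shows that the first two moments behave as though it did. Let $\mathbf 1_j$ be the $j$-th unit vector, and let $c_{<j}$ and $c_{\le j}$ be prefixes of $c$ padded with zeros.

**Lemma 8 (Moments).**

1. For any distribution of $c$ and the records' bits,
$$\mathbb E_{\mathsf E(c,0,0)}[Z_1]\approx\sum_j\mathbb E_{\mathsf E(0,\mathbf 1_j,0)}[c_jZ_2].$$
2. Suppose each $c_j$ has mean zero given $c_{<j}$ and all bits in the dataset. Then in $\mathsf E(c,0,0)$ we have $\mathbb E Z_1\approx0$, and $\mathbb E Z_1^2\le M$ up to a negligible error.

The proofs are in Appendices C.1 and C.2.

### 5.3 The Optimal Rate and the Gap

**Theorem 9 (Main Result).** Grant Assumption 1 and fix $\gamma>0$. Let $d=d(n)\ge n^\gamma$ and $\epsilon=\epsilon(n)\in(0,1]$ satisfy $\sqrt d\le n\epsilon$. For every polynomial-time trainer and all sufficiently large $n$, there is an admissible loss of radius $n^\gamma$, with program and records of length $\operatorname{poly}(n)$, on which the trainer is not both $(\epsilon,1/n)$-DP and $\alpha$-accurate for
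$$\alpha=n^{-\gamma}\left(\frac{\sqrt d}{n\epsilon}\right)^{2/3}.$$

*Proof Sketch.* An accurate trainer finishes most blocks. In a round where all records hold the same ticket, it has no other ticket to use. Fingerprinting then shows that some record's encrypted score has mean $\tilde\Omega(M/k)$. Without that record, the score has mean nearly zero and typical size at most $\sqrt M$. Privacy forces $k\epsilon=\tilde\Omega(\sqrt M)$. Up to $\operatorname{poly}(s)$ factors, $k=\alpha n$ and $M=d/\alpha$, which gives the bound. The full proof is in Appendix C.3.

Two published upper bounds apply to this class at $\delta=1/n$. Private SpiderBoost runs in polynomial time and has expected gradient norm $\tilde O(\rho)$ (Arora et al., 2023). For radius $D\ge1$, the algorithm of Lowy et al. (2024) has expected gradient norm $\tilde O(D^{1/3}d^{2/3}/(n\epsilon))$. Markov's inequality turns both into accuracy guarantees.

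**Corollary 10 (Computational–Statistical Gap).** In the setting of Theorem 9, the best polynomial-time accuracy lies between $n^{-\gamma}\rho$ and $\tilde O(\rho)$. It exceeds the best accuracy of unrestricted trainers by a factor $\tilde\Omega\bigl(n^{-4\gamma/3}(n\epsilon/d)^{1/3}\bigr)$.

## 6. Discussion and Future Work

Theorem 9 constrains the distribution of the published model, so it applies regardless of the accountant. It covers auxiliary models, noise-free inner training, correlated noise and any other polynomial-time use of hidden state. In particular, no efficient trainer attains the convex rate on all smooth non-convex losses.

The result is conditional, and its losses are artificial. It does not exclude gains for particular networks or data distributions. It shows that a proof of polynomial gains must use structure beyond smoothness and Lipschitz continuity. The optimal rate for computationally unbounded trainers remains open. It would also be useful to replace obfuscation by a weaker assumption.

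## 7. Conclusion

Under Assumption 1, the optimal polynomial-time rate for private non-convex stationarity is $(\sqrt d/(n\epsilon))^{2/3}$, up to an arbitrarily small power of $n$, whenever $d\ge n^{\Omega(1)}$. Composition already attains this rate. The polynomially better rates that hidden state permits in lower dimension require superpolynomial computation.

## Appendix A. Notation Table

| Symbol | Meaning | Defined in |
|---|---|---|
| $\rho$ | The rate $(\sqrt d/(n\epsilon))^{2/3}$ | Section 1 |
| $\Phi,\chi$ | Hard search problems | Section 3.1 |
| $B,T,M$ | Blocks, rounds per block, total rounds | Section 3.2 |
| $k$ | Number of genuine records | Section 3.2 |
| $s,d_0$ | Cell length, block dimension | Section 3.3 |
| $g,\Psi,V$ | Validity, transition, moving well | Section 3.3 |
| $L$ | Period of the clock | Section 3.3 |
| $\varphi,\Lambda$ | Loss of a copy and of a block | Section 3.3 |
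| $Z_1,Z_2,Z_3$ | Decrypted track totals | Section 5.1 |

## Appendix B. Stationarity Analysis

### B.1 Proof of Lemma 2

Bitansky, Paneth and Rosen (2015) show that subexponentially secure iO and injective one-way functions give efficiently samplable PPAD instances that efficient algorithms solve with negligible probability. Exponentiation in a DDH group supplies the one-way function. It therefore suffices to prove both problems PPAD-hard.

*The map $\Phi$.* Pure-Circuit is PPAD-complete (Deligkas et al., 2022). It asks for values in $\{0,1,\bot\}$ on nodes, each the output of exactly one gate, subject to two rules.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- A PURIFY gate has two outputs, at least one of which lies in $\{0,1\}$. Both equal the input if the input lies in $\{0,1\}$.

Give a NOR output the coordinate function $1-S_{0.2,0.8}(\xi_a+\xi_b)$. Give the PURIFY outputs $S_{0.1,0.5}(\xi_a)$ and $S_{0.5,0.9}(\xi_a)$. Multiply all coordinates by $\operatorname{box}(\xi)$.

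A solution lies in $[-0.1,1.1]^m$, where the box factor is 1. Reading values at most $0.1$ as 0, values at least $0.9$ as 1, and the others as $\bot$ satisfies every gate.

*The circuit $\chi$.* The following problem is PPAD-complete (Chen and Deng, 2006). A circuit colors a square grid with three colors. The left side has the first color, the rest of the bottom has the second, and the rest of the boundary has the third. One must find a trichromatic unit square.

Identify the colors with $(1,0)$, $(0,1)$ and $(-1,-1)$, and interpolate bilinearly to a field $v$. Then $v_i\ge0$ where coordinate $i$ is minimal, and $v_i\le0$ where it is maximal.

Sample $v$ on a grid with $2^\kappa$ intervals per side, where $\kappa$ is odd and the mesh is at most $0.01$. Let $\chi_i=\mathbf 1[v_i<0]$, except where the boundary condition prescribes its value. Then $\chi_i=0$ implies $v_i\ge0$, and $\chi_i=1$ implies $v_i\le0$.

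Each $v_i$ varies by at most $0.04$ on a small square, so $\|v\|_\infty\le0.04$ at a solution. Convex combinations of two colors have norm at least $1/\sqrt5$. Hence an original square containing a point of the solution is trichromatic. ∎

### B.2 Proof of Lemma 3

Use variables $\xi_{wi},\Delta_{wi}\in\mathbb R^m$ for $w\in[m]$ and integers $|i|\le J$, with $J$ chosen below. Define
$$E_w=\sum_i\|\Delta_{wi}\|^2,\qquad e_w=S_{1/4,1/2}(E_w),\qquad \sigma_w=S_{-0.05,0.05}\bigl(\Phi_w(e)-e_w\bigr),$$
$$c_{wi}=1-S_{1,2}(\|\Delta_{wi}\|^2),\qquad H_w=\sum_i c_{wi}\langle\Phi(\xi_{wi}),\Delta_{wi}\rangle,$$
$$\Gamma=\sum_{w,i}\Bigl\langle\xi_{wi}+\tfrac i{40}\Delta_{wi},\,\Delta_{wi}\Bigr\rangle-\sum_w\sigma_wH_w .$$

The substitution $w_\pm=(\xi+\frac i{40}\Delta\pm\Delta)/\sqrt2$ turns the first sum into $\frac12(\|w_+\|^2-\|w_-\|^2)$. The substitution and its inverse have norm $O(J)$. Let $\Upsilon=-\sum_w\sigma_wH_w$, which is bounded with its first two derivatives by $\operatorname{poly}(m,J)$. It suffices to extract a solution when $\|\nabla\Gamma\|\le1/(40J)$.

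Put $r_w=-2\sum_{w'}H_{w'}\,\partial\sigma_{w'}/\partial E_w$. Then
$$\nabla_{\xi_{wi}}\Gamma=\Delta_{wi}-\sigma_wc_{wi}\,\mathrm D\Phi(\xi_{wi})^\top\Delta_{wi},\tag{2}$$
$$\nabla_{\Delta_{wi}}\Gamma=\xi_{wi}+\bigl(\tfrac i{20}+r_w\bigr)\Delta_{wi}-\sigma_w\nabla_{\Delta_{wi}}H_w.\tag{3}$$

We first bound $r_w$. If $\|\Delta_{wi}\|>1/(40J)$, then (2) forces $c_{wi}\ne0$ and $\mathrm D\Phi(\xi_{wi})\ne0$. Thus $\|\Delta_{wi}\|^2\le2$ and $\xi_{wi}\in[-10,10]^m$. Equation (3) then gives
$$|i/20+r_w|\,\|\Delta_{wi}\|\le\operatorname{poly}(m).$$
Summing a harmonic series yields $\sum_i\|\Delta_{wi}\|\le\operatorname{poly}(m)\log J$, whatever the value of $r_w$. Therefore all $|H_w|$ and $|r_w|$ are at most $\operatorname{poly}(m)\log J$. Choose $J=\operatorname{poly}(m)$ so that $|r_w|\le J/20$.

Suppose $\sigma_w=1$, and pick $i$ with $|i/20+r_w|\le1/40$. If $\|\Delta_{wi}\|<1$, then (3) gives $\|\xi_{wi}-\Phi(\xi_{wi})\|\le0.05$, which is a solution. We may thus assume that $\sigma_w=1$ implies $E_w\ge1$, and so $e_w=1$.

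If $\sigma_w=0$, then (2) gives $E_w\le\|\nabla\Gamma\|^2$, and so $e_w=0$.

Now $\Phi_w(e)-e_w\ge0.05$ would imply $e_w=1$, contradicting $\Phi_w\le1$. Likewise, $\Phi_w(e)-e_w\le-0.05$ would imply $e_w=0$, contradicting $\Phi_w\ge0$. Hence $\|e-\Phi(e)\|_\infty\le0.05$. In both cases the slack up to $0.1$ allows finite-precision extraction. ∎

### B.3 Proof of Lemma 4

In each register of $u$, some slot has $a_3>0$ and hence amplitude 1. If both slots are active, both have $a_1=1$, so their cells are compatible.

We claim that in each register tested by $g'$, the slots of $\Psi_{r,i}(u)$ are cells scaled by weights in $[0,4]$. Moreover, some weight is at least 1, and the cells are compatible if both weights are positive.

For $i<\kappa$, suppose by symmetry that $x_0=1$. The output holds $c_0\oplus c_0$ with weight $S(1-x_1)$ and $c_0\oplus c_1$ with weight $S(x_1)$. One of these weights is 1, and the cells are compatible.

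For $i=\kappa$, one coordinate of $\chi$ is constant on the active pairs. At most two labels occur, and distinct ones have different parity. Pairs with the same label produce the same token, by compatibility. Some pair has weight 1, and depth-0 cells of different parity are always compatible. This proves the claim.

After a perturbation of at most $0.1$, a slot of weight at least 1 has $a_3=1$. A slot with $a_1>0$ had weight above $0.1$, so its signs are unchanged. All entries are at most $4.1$ in absolute value. Thus $g'(v)=1$. ∎

### B.4 Proof of Lemma 5

On a hard dataset, the average of $G_z$ is $G=U-V+\eta\omega\bar h$, where $\bar h$ averages over the $k$ genuine records. Note that $|G|\le2$.

If $\|y\|\le1$ and $\|x\|>1$, the gradient norm is at least $\nu$. For $1\le\|y\|\le L$, the radial derivative is at most $-20/L+16/L$. For $\|y\|\ge L+1$, it equals $20/L$.

It remains to treat $L\le\|y\|\le L+1$. There the cutoff is 1, and $\nabla t(y)$ is perpendicular to $y$ with norm at least $1/8$. It suffices to show that $\hat G=G+\nu\psi(\|x\|)$ has $(t,x)$-gradient norm at least $\nu/20$ when the copy is neither finished nor singular. Take $t\in[-3,N+1]$.

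*Case 1: $t\in I$.* Here $\bar h=0$. If $\|x\|_\infty\le0.05$, then $\partial_t\hat G=U'-S'_{-3,-1}\le0.04-0.8$. Otherwise, move $x$ toward zero at unit speed. This does not decrease $V$, and it decreases $\nu\psi$ at rate at least $\nu/20$.

From now on $t\notin I$, so $U'=-\eta$. Call a direction $e$ *forward* if its time component is 1, $\|e\|\le P$, and $\partial_eV\ge0$. Along a forward direction,
$$\partial_e\hat G\le-\eta+\eta\omega P^2+2\nu P\le-\eta/2.$$
Its existence therefore gives $\|\nabla\hat G\|\ge\eta/(2P)\ge\nu$.

*Case 2: $V=0$, or $t\le0$, or a release phase.* The pure time direction is forward:

- If $V=0$, then $\nabla V=0$ because $V\ge0$.
- On $[-3,-1]$, $V$ is non-decreasing in $t$.
- On $[-1,0]$, we have $g_1^\circ(u)\operatorname{box}(v)=1$ on the support of $\operatorname{box}(100x)$.
- In a release phase, if $V_0>0$, then Lemma 4 gives $V_1=\operatorname{box}(u)\ge V_0$.

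*Case 3: a write phase with $V>0$.* Let $w=(v-\sigma\Psi(u))/(1-0.99\sigma)$, so $\|w\|_\infty<10$. Advance time, keep $u$ fixed, and move $v$ with velocity $\sigma'\cdot(\Psi(u)-0.99w)$. This keeps $w$, and hence $V$, constant. The direction has norm at most $1+56\sqrt s\le P$, so it is forward.

*Case 4: a ticket phase with $V>0$.* If the ticket register has validity 1, then $\partial_tV=0$ and the time direction is forward.

Otherwise, choose a bit held by at least half of the genuine records. Let $c$ be its unique depth-0 ticket cell, and let $w$ be its slot. Then $a_3=\prod_lS_{0.6,0.7}(c_lw_l)<1$, so $c_lw_l<0.7$ for some $l$.

Move $w_l$ in direction $c_l$. Neither $a_3$ nor $\operatorname{box}(u)$ decreases, and compatibility is automatic at depth 0. Thus $V$ does not decrease. Since $V>0$, we have $|w_l|<10$, so $\bar h$ decreases at rate at least $1/2$. The derivative of $\hat G$ is at most $-\eta\omega/2+2\nu=-2\nu$.

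*Case 5: $t\in[N,N+1]$ with $V>0$.* Then $g^\circ_{T+1}(u)>0$, so the copy is finished. ∎

### B.5 Proof of Proposition 6

*Admissibility.* We have $\eta n/k\le1$, and the first two derivatives of $t(y)$ are bounded for $\|y\|\ge L/4$. So each $\Lambda_{b,z}$ has gradient and Hessian bounded by $\operatorname{poly}(s)$. It is also at least $-\operatorname{poly}(s)$ everywhere and at most $\operatorname{poly}(s)$ at the origin.

The average in (1) inherits these bounds. Its squared gradient norm is the average of the squared block gradient norms, and its Hessian is block diagonal with blocks $\nabla^2\Lambda_{b,z}$.

By Brouwer's theorem, $W=1$ at some point of norm at most $\sqrt m$. Choose $R_0$ so that, for every dataset, the averaged bracket in (1) is smaller at this point than anywhere with $W=0$. The minimum is then attained within radius $\sqrt{2m}$. A large enough $R=\operatorname{poly}(s)$ gives the other conditions.

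*One block.* Let $\Lambda_b$ be the dataset average, and suppose $\|\nabla\Lambda_b\|<a$ for a sufficiently small $a=\nu/\operatorname{poly}(s)$. The gradient in the coordinates $\tilde x$ is no larger.

- If $\|\tilde x\|<1/4$, its $(w_+,w_-)$-part is $\nu\mu$ times the gradient in Lemma 3 at $(w_+,w_-)/\mu$. We obtain a solution.
- If $1/4\le\|\tilde x\|\le1/2$, its norm is at least $\nu/4-\nu/8$, which is impossible.
- If $\|\tilde x\|>1/2$, the added term vanishes. If every copy were central, the norm would exceed $\nu/2$. By Lemma 5, some copy is finished or singular.

*The full loss.* If $W(\theta)>0$, then $\xi$ is a solution. Otherwise $\nabla W(\theta)=0$, and
$$\|\nabla F\|^2=\frac1{R^2B}\sum_b\|\nabla\Lambda_b\|^2.$$
Take $\alpha_0=a/(10R)$. At most $1\%$ of the blocks have gradient norm at least $a$. Each other block is finished or yields a solution. ∎

## Appendix C. Privacy Loss Analysis

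### C.1 Proof of Lemma 7

DDH gives puncturable PRFs. A key punctured at one input evaluates all other inputs and leaves the missing value pseudorandom. DDH also gives the injective pseudorandom generator $\mathrm{PRG}(a,b)=(g^a,g^b,g^{ab})$. Take tickets and PRF values to be seeds of this generator at parameter $\lambda'$.

Call a ciphertext *good at $(b,r)$* if it decrypts to $\sum_{r'\le r}\beta_{r'}\mathbf m_{b,r'}$ with all $\beta_{r'}\in A_{b,r'}$. These sums lie in $[-T,T]^3$. A polynomial-size circuit with the decryption keys and a table can therefore test goodness. Pad all programs below to a common polynomial size. We track the event that the algorithm outputs a token at some $(b,T)$ which its program accepts but whose ciphertext is not good.

First consider a ticket $\pi$ that the algorithm does not receive. Replace its equality test by a comparison of PRG images. The program is equivalent, so iO hides the change. Next replace the stored $\mathrm{PRG}(\pi)$ by a random triple of group elements. With overwhelming probability this has no preimage. By iO, we may then reject every candidate for that ticket. Repeat for all missing tickets.

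Next process the triples $(b,r,C)$ with $C$ not good, in increasing order of $r$. At this point $\mathrm{Step}$ accepts only good ciphertexts at $(b,r-1)$ and permitted tickets. It therefore never outputs the tag of $C$ at $(b,r)$. The initial tokens are good as well. So this tag is used only in equality tests. Make four changes:

1. Puncture $K_{b,r}$ at $C$, and perform those tests against the stored PRG image of the tag. This is hidden by iO.
2. Replace the tag by a random seed. This is hidden by PRF security.
3. Replace its image by a random triple. This is hidden by PRG security.
4. Reject $C$ outright and restore the key. This is hidden by iO, unless the triple has a preimage.

There are at most $\operatorname{poly}(n)\,2^{|C|}$ changes. The length $|C|=\operatorname{poly}(\lambda)$ does not depend on $\lambda'$. By subexponential security, some $\lambda'=\operatorname{poly}(\lambda)$ makes each change alter the probability of the event by at most $2^{-2|C|}$. In the last program the event is impossible. ∎

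### C.2 Proof of Lemma 8

Condition on the plaintext vectors and the records' bits, and treat them as advice. ElGamal security gives the following *hiding property*. Consider an efficiently computable, polynomially bounded statistic of the public output and some decrypted tracks. Its expectation changes negligibly when the plaintexts on the other tracks change. The bound is uniform in the advice because security is non-uniform.

Lemma 7 gives two identities, each with overwhelming probability:

- In $\mathsf E(c_{\le j},0,c_{\le j})$, we have $Z_1=Z_3$.
- In $\mathsf E_j:=\mathsf E(c_{<j},\mathbf 1_j,c_{\le j})$, we have $Z_3=Z_1+c_jZ_2$ and $Z_2\in\{0,1\}$.

For $a\in\{1,2\}$, let $\mu_j^{(a)}=\mathbb E Z_1^a$ in $\mathsf E(c_{\le j},0,0)$. Change track 3 to $c_{\le j}$ and use the first identity. Then change tracks 1 and 2 while observing only track 3, and use the second. This gives
$$\mu_j^{(a)}\approx\mathbb E_{\mathsf E_j}Z_3^a\approx\mathbb E_{\mathsf E_j}(Z_1+c_jZ_2)^a.$$
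Expand, and apply hiding to each term:
$$\mu_j^{(1)}\approx\mu_{j-1}^{(1)}+\mathbb E_{\mathsf E(0,\mathbf 1_j,0)}[c_jZ_2],$$
$$\mu_j^{(2)}\approx\mu_{j-1}^{(2)}+2\,\mathbb E_{\mathsf E(c_{<j},\mathbf 1_j,0)}[c_jZ_1Z_2]+\mathbb E_{\mathsf E_j}[c_j^2Z_2^2].$$
Since $\mu_0^{(a)}\approx0$, summing the first recursion proves part 1.

In $\mathsf E(0,\mathbf 1_j,0)$ and $\mathsf E(c_{<j},\mathbf 1_j,0)$, the values $Z_1,Z_2$ depend only on $c_{<j}$, the dataset's bits and independent randomness. Under the hypothesis of part 2, the terms linear in $c_j$ therefore vanish. The last term of the second recursion is at most 1, up to a negligible error. Summing proves part 2. ∎

### C.3 Proof of Theorem 9

*Parameters.* Take $\lambda=\lceil n^{\gamma'}\rceil$ for a small constant $\gamma'>0$, and $T=\lceil s\,d_0/\rho\rceil$. We have $1/\rho\le n^{2/3}$ and $L\le\operatorname{poly}(s)/\rho$. For small enough $\gamma'$ and large $n$,
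$$d_0\le d,\qquad L\le n,\qquad\sqrt{2m}\le n^\gamma,\qquad\alpha_0\ge n^{-\gamma}\rho.$$
Since $d\le n^2$, the program and the records have polynomial length. Moreover, $B\ge d/(2d_0)$ and $\rho^{-3/2}\sqrt d=n\epsilon$, so
$$L\sqrt M\ge T^{3/2}\sqrt B\ge s\,n\epsilon,\qquad k\le 2n/L,\qquad L\ge s.\tag{4}$$
Suppose the trainer is private and accurate on every loss in this family.

*The code.* Put $\ell=\ln(100k)$. Independently for each $j$, draw $\tau_j$ as follows:

- *top*, with probability $0.8$: $\tau_j=\ell$;
- *bottom*, with probability $0.1$: $\tau_j=-\ell$;
- *middle*, with probability $0.1$: $\tau_j$ is uniform on $[-\ell,\ell]$.

Let $q_j=1/(1+e^{-\tau_j})$. Give the $k$ genuine records independent bits $z_{ij}\sim\mathrm{Bernoulli}(q_j)$. In middle columns, draw $c^{(i)}_j\in\{\pm1\}$ with conditional mean $z_{ij}-q_j$, using fresh randomness. In other columns, put $c^{(i)}_j=0$. Let $A_i=\mathbb E Z_1$ in $\mathsf E(c^{(i)},0,0)$.

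*Accuracy makes the scores large.* Let $Q_j$ be the conditional expectation of $Z_2$ given all the bits in $\mathsf E(0,\mathbf 1_j,0)$. Differentiating the Bernoulli likelihood gives
$$\frac{\mathrm d}{\mathrm d\tau}\,\mathbb E[Q_j\mid\tau_j=\tau]=\mathbb E\Bigl[Q_j\sum_i(z_{ij}-q_j)\Bigm|\tau_j=\tau\Bigr].$$
By part 1 of Lemma 8,
$$\sum_{i=1}^kA_i\approx\frac{0.1}{2\ell}\sum_j\Bigl(\mathbb E[Q_j\mid j\text{ top}]-\mathbb E[Q_j\mid j\text{ bottom}]\Bigr).\tag{5}$$

Let $\phi_b$ be the probability that block $b$ is finished in $\mathsf E(0,0,0)$. Proposition 6 and Lemma 2 show that the average of $\phi_b$ is at least $0.99\cdot\frac23$ minus a negligible amount, hence at least $0.65$. By hiding, each $\phi_b$ changes negligibly in $\mathsf E(0,\mathbf 1_j,0)$.

A top column is all ones, and a bottom column all zeros, except with probability at most $ke^{-\ell}=0.01$. Consider $j=(b,r)$. By Lemma 7, up to negligible probability, $Z_2\in\{0,1\}$. It is 0 if the column is all zeros, and it is 1 if the column is all ones and block $b$ is finished. Thus, up to negligible errors,
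$$\mathbb E[Q_j\mid j\text{ bottom}]\le0.01,\qquad\mathbb E[Q_j\mid j\text{ top}]\ge\phi_b-0.2-0.01 .$$
The differences in (5) average at least $0.4$, so
$$\sum_{i=1}^kA_i\ge\frac M{60\ell}.\tag{6}$$

*Privacy makes the scores small.* Keep the loss of $\mathsf E(c^{(i)},0,0)$ and replace record $i$ by a blank. Call the resulting statistic $Z_1'$. Each $c^{(i)}_j$ has mean zero given $c^{(i)}_{<j}$ and the remaining records' bits. By part 2 of Lemma 8, $\mathbb EZ_1'\approx0$, and $\mathbb E|Z_1'|\le\sqrt M$ up to a negligible error.

Fix the code, the keys and the loss. The two datasets are neighbors, and the statistic is a fixed function of the published model with values in $[-M,M]$. Apply DP to its positive and negative parts, use $e^\epsilon\le1+2\epsilon$, and average. This gives
$$A_i\le\mathbb EZ_1'+2\epsilon\,\mathbb E|Z_1'|+\frac{2M}n\le3\epsilon\sqrt M+\frac{2M}n,\tag{7}$$
where $\epsilon\ge1/n$ absorbs the negligible terms.

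Combining (4), (6) and (7),
$$\frac1{60\ell}\le\frac{6n\epsilon}{L\sqrt M}+\frac4L\le\frac{10}s .$$
This is false for large $n$, because $\ell=O(\log n)$ and $s\ge n^{\gamma'}$. ∎
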